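# Global Readouts Only Square the Reach of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random port orderings, node identifiers and virtual nodes defeat the standard examples of graphs that graph neural networks (GNNs) cannot tell apart. We show that on bounded-degree graphs, locality survives all three. Consider networks with $L$ layers, arbitrary local computation, and a global sum readout after each layer, using $n^{1-c}$ readout bits in total for a fixed $c>0$. We prove that any two $n$-node graphs with similar subgraph statistics at radius $O(L^2)$ become indistinguishable to all such networks after a small random edit. The order $L^2$ is optimal, and $O(n\log n)$ bits suffice to recover the entire graph. It follows that, for targets that are stable under edits, these networks are matched by ordinary message passing with a few random port orderings and one mean readout. We also obtain a margin bound that does not depend on weight norms, parameter count or graph size.

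## 1 Introduction

A GNN computes node embeddings by passing messages along edges, and pools them with a *readout*. Garg, Jegelka and Jaakkola (2020) showed that such networks confuse graphs that look alike locally, such as two 4-cycles and one 8-cycle, even when each node numbers its neighbors by ports. They also bounded the generalization error by writing the prediction as an average over local computation trees.

Both arguments are fragile. The impossibility results need an unlucky port ordering, and Garg et al. suggest trying several random ones. Random node features go further and make GNNs universal (Abboud et al., 2021). The reduction to trees fails once a readout is fed back to the nodes, as with a virtual node (Gilmer et al., 2017), because every embedding then depends on the whole graph.

In this work, we ask whether these additions free GNNs from locality. We restrict only the depth and the number of bits in the readouts. Messages along edges may have any size, and the updates may be arbitrary functions.

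**Our contributions.** (1) We prove that a network with $L$ layers, $R$ readouts and $n^{1-c}$ readout bits can robustly separate two graphs only if their subgraph statistics differ at radius $O(LR)$. This holds for every pair of bounded-degree graphs. It therefore covers global properties such as expansion, which are lost on passing to disjoint copies of a graph.

(2) We deduce that every edit-stable target of such a network can be estimated, with essentially the same error, using constantly many random port orderings and a single mean readout. Conversely, $L$ layers with readouts do reach radius $\Omega(L^2)$.

(3) We extend the double cover constructions of Garg et al. to growing depth. With $n^{0.99}$ readout bits, a virtual node network needs $\Theta(\sqrt{\log n})$ layers to robustly tell one expander from two. The same lower bound holds for estimating maximum cuts and independent sets.

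(4) We give a generalization bound that holds uniformly over all these networks of a given depth, with margin measured in edit distance.

Section 2 reviews earlier work and section 3 defines the model. Section 4 presents the representation results and the main steps of their proofs. Section 5 treats generalization. Complete proofs are in the Supplementary material.

## 2 Related Work

**Expressivity.** Anonymous message passing is bounded by the Weisfeiler–Lehman test (Xu et al., 2019; Morris et al., 2019). Ports and random features add power (Sato et al., 2019, 2021). With global readouts, random features yield universality (Abboud et al., 2021), and polynomial-size networks of bounded depth capture $\mathsf{TC}^0$ (Grohe, 2023). Soeteman et al. (2026) study queries that are invariant to the identifiers. Nerem et al. (2026) study random-feature networks whose weight bounds do not depend on graph size.

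The closest lower bounds are those of Loukas (2020a,b), which allow identifiers and, in the second paper, a global state. They charge for messages that cross a small cut, and use hard graphs built for each task. Our bounds allow unlimited messages and apply to all graphs and all stable targets.

**Streaming and testing.** Local statistics govern constant-query algorithms on bounded-degree graphs (Goldreich and Ron, 2002). Such algorithms can be simulated on streams (Monemizadeh et al., 2017). Streaming lower bounds are known for constraint satisfaction (Fei et al., 2025) and for separating short cycles from long ones (Verbin and Yu, 2011; Assadi and N, 2021). They do not directly cover readouts, whose summands see overlapping neighborhoods and can, for example, count triangles exactly.

We borrow from Assadi and N the idea of making the advantage polynomially small through an XOR of pointer chasing problems (Nisan and Wigderson, 1993). We need polynomially many instances that share one communication budget, and prove that version here. We also use the cluster expansion, with an induction in the style of Dobrushin (1996). Its relation to subgraph counts appears in Borgs et al. (2013) and Patel and Regts (2017). Our main new step uses this expansion to compare the outputs of an arbitrary network on two arbitrary graphs.

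**Generalization.** Existing bounds depend on weight norms or Lipschitz constants (Garg et al., 2020; Liao et al., 2021), or on parameter counts (Scarselli et al., 2018). We use a partition argument as in Xu and Mannor (2012). The continuity that it requires comes from our representation result.

## 3 Preliminaries

Graphs are finite and simple, have maximum degree at most $d\ge2$, and carry node features from a finite set $\mathcal X$. Isomorphisms preserve features. We write $[t]=\{1,\dots,t\}$ and use $\sqcup$ for disjoint union. The ball $B_L(v)$ is the subgraph induced by the nodes within distance $L$ of $v$, rooted at $v$. "Large $n$" refers to a threshold that depends only on the constants fixed in the statement.

**Definition 1.** Let $L,R\ge1$. An *$(L,R,W)$-network* gives each node an independent uniform seed in $[0,1]$, and also has a shared random seed $\omega$. It computes readouts
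$$y_r=\sum_v f_r\big(B_L(v),y_1,\dots,y_{r-1},\omega\big)\in A_r,\qquad r\in[R].$$
Here the $A_r$ are finite abelian groups with $\prod_r|A_r|\le2^W$, and the ball includes its features and seeds. The $f_r$ are arbitrary measurable functions that are invariant under isomorphisms of the ball. The output is any function of $y=(y_1,\dots,y_R)$ and $\omega$. The network may be chosen separately for each graph size $n$.

This covers $L$ layers of message passing interleaved with $R$ fixed-point sums or means over all nodes. Virtual nodes and linear attention are of this form. One extra hop generates uniformly random port orderings from the seeds. The seeds also give identifiers in $[n^3]$ that are distinct with probability at least $1-1/n$.

The *edit distance* of two $n$-node graphs is $\mathrm{dist}(G,H)=k/n$, where $k$ is the least number such that deleting $k$ nodes from each leaves isomorphic graphs. A real parameter $P$ is *stable* if $|P(G)-P(H)|\le\mathrm{dist}(G,H)$. Examples are the independence number divided by $n$, the maximum cut or minimum bisection divided by $dn$, and the distance to any set of $n$-node graphs. A network *estimates $P$ within $\epsilon$* if on every $n$-node graph its error is at most $\epsilon$ with probability at least $3/5$.

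Let $\mathrm{sub}(Y,G)$ count the subgraphs of $G$, not necessarily induced, that are isomorphic to $Y$. Let $\mathcal Y_\rho$ be the finite set of connected graphs of diameter at most $\rho$, including single nodes. The *local statistics* of $G$ are
$$\mathbf s_\rho(G)=\big(\mathrm{sub}(Y,G)/n\big)_{Y\in\mathcal Y_\rho}.$$
Sharing each copy of $Y$ equally among its nodes shows that $\mathbf s_\rho(G)$ is the mean over $v$ of a bounded function of $B_\rho(v)$.

Throughout, $c\in(0,1)$ is fixed and $\alpha=c^2/1000$.

## 4 Representation limits of GNNs with global readouts

**Limitations at constant depth.** Our main result is the following.

**Proposition 1.** *Fix $d,\mathcal X,L,R,c$, and let $\rho=\lceil48LR/\alpha\rceil$. There is a constant $\Lambda$ such that the following holds for large $n$. For any two $n$-node graphs $G,H$, there are random $n$-node graphs $G',H'$ that always satisfy*
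$$\mathrm{dist}(G,G'),\ \mathrm{dist}(H,H')\ \le\ \Lambda\big(\|\mathbf s_\rho(G)-\mathbf s_\rho(H)\|_1+n^{-c/4}\big),$$
*and on which the outputs of every $(L,R,n^{1-c})$-network are within $1/n$ in total variation.*

The edits do not depend on the network, and they cannot be omitted. A long circular ladder and a Möbius ladder of the same size have identical local statistics, yet one readout bit separates them. To see this, orient each rung by comparing seeds, and count modulo 2 the squares whose two rungs point in opposite directions.

The width cannot be raised much either. Each node can encode its feature, its identifier and its neighbors' identifiers as an element $m_v$ of a prime field of size $n^{O(1)}$. By Newton's identities, the sums $\sum_v m_v^j$ for $j\in[n]$ determine the graph. They take $O(n\log n)$ bits.

**Random orderings suffice.** Call a network *plain* if it has one readout, the mean of the final embeddings, followed by a Lipschitz function.

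**Proposition 2.** *In the setting of Proposition 1, fix $\delta>0$ and let $n$ be large. Suppose an $(L,R,n^{1-c})$-network estimates a stable parameter $P$ within $\epsilon$. Then there is a function $h$, $2\Lambda$-Lipschitz in $\ell_1$, with*
$$|P(G)-h(\mathbf s_\rho(G))|\le\epsilon+\Lambda n^{-c/4}\quad\text{for all $n$-node graphs } G.$$
*Moreover, a plain network with $\rho+2$ layers estimates $P$ within $\epsilon+\delta$. Its only randomness is a constant number of independent uniform port orderings, and its message passing layers depend on neither $P$ nor $n$.*

The plain network uses $O(\log n)$ readout bits. Thus, at constant depth, nothing between $O(\log n)$ and $n^{1-c}$ bits improves the limiting accuracy on any stable target.

**What readouts add.** With one readout per layer, the radius above is $O(L^2)$. This order is attained.

**Proposition 3.** *Fix $L$, $\delta>0$ and $k<L(L+1)/2$. For large $n$, a network with $L$ message passing layers, each followed by a readout, estimates $\mathbf s_k(G)$ within $\delta$ in $\ell_1$ using $O(\log n)$ readout bits.*

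For $k\ge3$, this network estimates the density of $k$-cycles, which is stable after scaling by a constant. A union of $k$-cycles and a union of $2k$-cycles differ in that density, but have the same statistics at every radius below $\lfloor k/2\rfloor$. So for $R=L$, Propositions 1 and 2 fail with any radius $o(L^2)$.

**Limitations at growing depth.** For a graph $B$ and $s\in\mathbb Z_2^{E(B)}$, the *double cover* $B_s$ has nodes $V(B)\times\mathbb Z_2$ and edges $(u,i)(v,i+s_{uv})$. Two 4-cycles and one 8-cycle are the double covers of a 4-cycle.

**Proposition 4.** *Fix $d\ge3$ and $c$. There is $\epsilon_0>0$ such that, for large $n$ and $LR\le\epsilon_0\log n$, some random graph $Z$ on at most $n^{1-c/5}$ nodes has the following property. Let $B$ be $d$-regular with constant features, at most $n/2$ nodes, and girth at least $\frac14\log_dn$. For any two double covers $G,H$ of $B$, the outputs of every $(L,R,n^{1-c})$-network on $G\sqcup Z$ and $H\sqcup Z$ are within $1/n$ in total variation. This remains true if isolated nodes are added to $Z$.*

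To apply this, let $d-1$ be a prime congruent to 1 modulo 4. Lubotzky et al. (1988) give infinitely many connected non-bipartite $d$-regular graphs $B$ with girth at least $\frac23\log_d|V(B)|$, whose eigenvalues other than $d$ have modulus at most $2\sqrt d$. Choose $n=(2+o(1))|V(B)|$ with room for $Z$, and compare three covers using the standard eigenvalue bounds.

- Two copies of $B$ have an empty bisection. Their cuts contain at most a $\frac12+\frac1{\sqrt d}$ fraction of the edges, and their independence ratio is at most $\frac2{\sqrt d}$.
- The cover with $s\equiv1$ is bipartite.
- Some cover has second eigenvalue at most $2\sqrt d$ (Marcus et al., 2015). Its nearly balanced cuts contain at least a $\frac12-\frac1{\sqrt d}-o(1)$ fraction of the edges.

Hence no such network estimates the independence ratio, or the maximum cut or minimum bisection divided by $dn/2$, within $\frac14-\frac2{\sqrt d}$. On regular graphs, a constant guess already has error $\frac14+o(1)$.

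For $R=L$, these tasks therefore need $\Omega(\sqrt{\log n})$ layers. When $c<1/2$, this is optimal for separating the first cover from the third. Run $O(\sqrt n)$ lazy random walks of length $O(\log n)$ from each of two random roots, and look for a common endpoint. The third cover yields one with high constant probability, while roots in different copies of $B$ never do. As in Proposition 3, layer $\ell$ can advance every walk by $\ell$ steps, so $O(\sqrt{\log n})$ layers suffice.

**Analysis.** We now outline the proof of Proposition 1. The first step turns approximate agreement of statistics into exact agreement, and makes room for a small padding graph.

**Lemma 1.** *Fix $d,\mathcal X,\rho$. For all $n$-node graphs $G,H$ and integers $\sqrt n\le k\le n$, there are graphs $G_1,H_1$ on $n-k$ nodes with $\mathrm{sub}(Y,G_1)=\mathrm{sub}(Y,H_1)$ for all $Y\in\mathcal Y_\rho$, such that for every $k$-node graph $Z$,*
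$$\mathrm{dist}(G,G_1\sqcup Z),\ \mathrm{dist}(H,H_1\sqcup Z)=O\big(\|\mathbf s_\rho(G)-\mathbf s_\rho(H)\|_1+k/n\big).$$

The padding will hide edges among decoys. Set
$$\Delta=2LR+1,\qquad K=n^{1-c/2},\qquad N=\lceil2n^{1-c/4}\rceil.$$
The *neighborhood* of an edge $e$ is the pair $(T,e)$, where $T$ is induced by the nodes within distance $\Delta$ of an endpoint of $e$. Two edges are *far* if their neighborhoods share no node. A *decoy* for $(T,e)$ is a copy of $T$ in which $e$ is deleted with probability $1/2$. A *batch* is a disjoint union of $N$ independent decoys of one type.

We analyze decoys through a game with $R+1$ players, whose inputs are independent and uniform. Player $r\le R$ holds permutations $\pi_r=(\pi_{r,j})_{j\in[t]}$ of $[M]$. Player $R+1$ holds functions $z_j:[M]\to\{\pm1\}$ for $j\in[t]$. In each of $R$ rounds, all players simultaneously publish a message of prescribed length, determined by their own input and the earlier rounds. Put
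$$a_j=\pi_{R,j}\circ\cdots\circ\pi_{1,j}(1),\qquad z(u)=\prod_jz_j(u_j)\quad\text{for }u\in[M]^t.$$

**Lemma 2.** *Let $n$ be large, $R\le\alpha\log_2n$, $1\le t\le K/\ln n$ and $n^{1-c/4}\le tM\le n$. If at most $K$ bits are published, then $|\mathbb E[\mathbf 1_E\,z(a)]|\le n^{-\alpha t}$ for every event $E$ determined by the messages.*

Now fix an $(L,R,n^{1-c})$-network, a value of $\omega$, and a set $E$ of readout vectors. Let $\Phi(X)$ be the probability, over the node seeds, that $y\in E$ on the graph $X$. Write $X-e_I$ for $X$ with the edges $e_j$, $j\in I$, deleted.

**Lemma 3.** *Let $n$ be large, $R\le\alpha\log_2n$ and $1\le t\le K/\ln n$. Let $e_1,\dots,e_t$ be pairwise far edges of any graph $X$. Let $Z$ be a union of independent batches that includes one for each of their neighborhood types. Then*
$$\Big|\sum_{I\subseteq[t]}(-1)^{|I|}\,\mathbb E\,\Phi\big((X-e_I)\sqcup Z\big)\Big|\le2^tn^{-\alpha t}.$$

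So high-order differences of $\Phi$ are small. It remains to express the gap between $G_1$ and $H_1$ through such differences, although the two graphs may be far apart in edit distance.

Take a variable $x_Y$ for each isomorphism type of connected graph $Y$ with at least one edge. For a graph $S$ without isolated nodes, let $x^S$ be the product of the variables of its components. Let $|S|$ be its number of edges, and $t(S)$ the largest number of pairwise far edges in it. Define
$$\Gamma_G=\sum_S\mathrm{sub}(S,G)\,x^S,\qquad\nu(S)=8^{|S|}n^{-\alpha t(S)},$$
where the empty graph contributes the constant term 1.

**Lemma 4.** *In the setting of Proposition 1, let $n$ be large. Suppose $G_1,H_1$ have at most $n$ nodes and equal counts of all $Y\in\mathcal Y_\rho$. Then, as formal power series,*
$$\Gamma_{G_1}=\Gamma_{H_1}\Big(1+\sum_{S\ne\emptyset}b_Sx^S\Big),\qquad\text{with}\quad\sum_{S\neq\emptyset}|b_S|\,\nu(S)\le\frac{2d}{n^2}.$$

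Finally, Fourier inversion writes $\Phi$ as a combination of functions that are multiplicative over disjoint unions. Each of these is either made negligible by the padding or is, after normalization, an evaluation of $\Gamma$ at small arguments. This lets us read $x^S$ in Lemma 4 as a difference operator, to which Lemma 3 applies.

## 5 Generalization bounds for GNNs with global readouts

We turn to binary classification. A network *assigns a label to $G$ with margin $\gamma$* if it outputs that label with probability at least $3/5$ on every graph within edit distance $\gamma$ of $G$. For a sample of $m$ labeled graphs, let $\hat{\mathcal R}_\gamma$ be the fraction that are not assigned their true label with margin $\gamma$.

**Proposition 5.** *Fix $d,\mathcal X,L,R,c$ and $\gamma>0$. There is a constant $C$ such that the following holds for large $n$ and every distribution on labeled $n$-node graphs. With probability at least $1-\delta$ over $m$ independent samples, all $(L,R,n^{1-c})$-networks satisfy*
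$$\mathbb P\big(\text{a test graph is assigned the wrong label with margin }\gamma\big)\le\hat{\mathcal R}_\gamma+\sqrt{\frac{C+\ln(1/\delta)}{2m}}.$$

**Comparison with norm-based bounds.** The bound of Garg et al. grows with the embedding dimension and the weight norms, and concerns one architecture. Proposition 5 has none of these dependencies. It has two costs: $C$ is very large, and only confident errors are controlled. To bound all errors, one must add the probability that a test graph receives neither label with margin. That term does not involve the true labels.

**Scope.** Our results need bounded degree and finitely many input features. They do not cover full softmax attention, or networks that are promised identifiers forming a permutation of $[n]$. We have not optimized the dependence of $\rho$ on $c$.

## A Supplementary material

### Proof of Lemma 1

Let $\lambda=\|\mathbf s_\rho(G)-\mathbf s_\rho(H)\|_1$ and $p=\min\{1,C(\lambda+k/n)\}$, for a large constant $C$. If $p=1$, the distance bound is trivial and we take any $G_1=H_1$.

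Otherwise, delete each node of $G$ and of $H$ independently with probability $p$. The expected count of $Y$ is multiplied by $(1-p)^{|V(Y)|}$ in both graphs. Its variance is $O(n)$, because there are $O(n)$ copies and each meets $O(1)$ others. By Chebyshev's inequality, some outcome $G_0,H_0$ has all counts within $O(\sqrt n)$ of their means. Both graphs then have $(1-p)n\pm O(\sqrt n)$ nodes, and their count vectors differ by at most $\lambda n+O(\sqrt n)$ in $\ell_1$.

The matrix $(\mathrm{sub}(Y',Y))_{Y',Y\in\mathcal Y_\rho}$ is triangular with unit diagonal when graphs are ordered by their number of nodes plus edges. So there are integers $m_Y$ with $\sum|m_Y|=O(\lambda n+\sqrt n)$ and
$$\sum_Ym_Y\,\mathrm{sub}(Y',Y)=\mathrm{sub}(Y',G_0)-\mathrm{sub}(Y',H_0)\quad\text{for all }Y'\in\mathcal Y_\rho.$$
Add $m_Y$ disjoint copies of $Y$ to $H_0$ if $m_Y>0$, and $-m_Y$ copies to $G_0$ otherwise. All counts now agree, including the number of nodes. For large $C$, that number is at most $n-k$. Add identical isolated nodes to both graphs to reach $n-k$. The induced subgraphs $G_0$ and $H_0$ witness the distance bounds. ∎

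### Proof of Lemma 2

*A fact about permutations.* If a random permutation $\pi$ of $[M]$ has relative entropy at most $\kappa>0$ with respect to the uniform law, then
$$\frac1M\sum_u\mathrm{TV}\big(\pi(u),\text{uniform}\big)\le2(\kappa/M)^{1/3}.\tag{1}$$
To prove this, assume $\kappa\le M$ and put $k=\lceil\kappa^{1/3}M^{2/3}\rceil$. Reveal $\pi$ at distinct points $u_1,\dots,u_k$. By the chain rule, the conditional relative entropies of these values, each taken against the uniform law on the unused values, sum to at most $\kappa$. Each of those uniform laws is within $(k-1)/M$ of uniform on $[M]$. Pinsker's inequality and convexity bound the mean of $\mathrm{TV}(\pi(u_i),\text{uniform})$ over $i$ by $\sqrt{\kappa/(2k)}+(k-1)/M$. Averaging over the points gives (1).

*Setup.* Put $\beta=c/8$, $\kappa=8RK/(\beta t)$ and $\eta=n^{-c/13}$. Since $K/(tM)\le n^{-c/4}$ and $t\le K$, for large $n$ we have
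$$2\big((\kappa+1)/M\big)^{1/3}\le\eta.\tag{2}$$

Given any initial rounds, the inputs are independent, and each is uniform on the set consistent with its player's messages. Let $Q_r$ be this set for player $r$ after $r-1$ rounds. For $r\ge2$, it is determined by the first $r-2$ rounds and that player's input. Call $Q_r$ *dense* if it has measure at least $e^{-2K}$. If some $Q_r$ is not dense, the full transcript has probability below $e^{-2K}$. There are at most $2^K$ transcripts, so all $Q_r$ are dense except with probability $e^{-K}$.

*Uniform pointers.* We construct $U^1,\dots,U^R\in[M]^t$, starting with $U^1_j=\pi_{1,j}(1)$. Let $\mathcal F_r$ be generated by the first $r$ rounds, by $\pi_1,\dots,\pi_r$, and by $U^1,\dots,U^r$.

For $r\ge2$, condition on $\mathcal F_{r-1}$, so that $\pi_r$ is uniform on $Q_r$. Process $j=1,\dots,t$ in order. Let $p_j$ be the law of $\pi_{r,j}$ given $\pi_{r,1},\dots,\pi_{r,j-1}$, and put $X_j=\ln(M!\,p_j(\pi_{r,j}))$. Call $j$ *heavy* if $X_j>\kappa$, and *light* otherwise.

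- If $j$ is heavy, draw $U^r_j$ uniformly.
- If $j$ is light, consider the law of $\pi_{r,j}(U_j^{r-1})$ under $p_j$ conditioned on lightness. Couple it optimally with the uniform law. Draw $U^r_j$ from this coupling, given the actual value, using fresh randomness.

Let $J_r$ count the light $j$ with $U^r_j\ne\pi_{r,j}(U^{r-1}_j)$. In both cases $U^r_j$ is uniform given the earlier steps. Together with the independence of the inputs, this gives for every $r\in[R]$:

(∗) Given $\mathcal F_{r-1}$, the vector $U^r$ is uniform and independent of the inputs of players $r+1,\dots,R+1$.

*Few coordinates are heavy.* If $Q_r$ is dense, then $\sum_jX_j\le2K$. Write $X_j^\pm$ for the positive and negative parts. The conditional mean of $e^{X_j^-}\le1+e^{-X_j}$ is at most 2. Hence $\sum X_j^-\le2K$ except with probability $2^te^{-2K}\le e^{-K}$. In that case $\sum X_j^+\le4K$, so at most $\beta t/(2R)$ coordinates are heavy at stage $r$.

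*Few light coordinates disagree.* Condition on $\mathcal F_{r-2}$ and $Q_r$. By (∗), $U^{r-1}$ is uniform and independent of $\pi_r$, which is uniform on $Q_r$. Condition also on the first $j-1$ coordinates of $\pi_r$, $U^{r-1}$ and $U^r$.

Let $q$ be the probability that $j$ is light. Given lightness, $\pi_{r,j}$ has relative entropy at most $\kappa+\ln(1/q)$. By (1), (2) and $q^3\ln(1/q)\le1$, coordinate $j$ contributes to $J_r$ with probability at most $\eta$. Therefore
$$\mathbb E\big[\eta^{-J_r}\mid\mathcal F_{r-2}\big]\le2^t.$$
Since $J_r$ is $\mathcal F_r$-measurable, we can multiply these bounds over even $r$, and separately over odd $r$. The Cauchy–Schwarz and Markov inequalities then give
$$\mathbb P\Big(\sum_rJ_r>\beta t/2\Big)\le2^{Rt}\eta^{\beta t/4}.$$
Outside the exceptional events so far, $a$ and $U^R$ differ in at most $\beta t$ coordinates.

*The last player.* Let $\zeta(u)$ be the mean of $z(u)$ over $Q_{R+1}$. Then $\mathbb E[z(a)\mid\mathcal F_R]=\zeta(a)$, so it suffices to bound $\mathbb E|\zeta(a)|$.

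We use hypercontractivity (O'Donnell, 2014, chapter 9): the indicator $f$ of a subset of measure $\mu$ of a Boolean cube satisfies $\sum_S\lambda^{|S|}\hat f(S)^2\le\mu^{2/(1+\lambda)}$ for $\lambda\in[0,1]$. Taking $\lambda=t/K$, a dense $Q_{R+1}$ satisfies
$$\sum_u\zeta(u)^2\le(e^4K/t)^t.$$
By (∗), $U^R$ is uniform and independent of $Q_{R+1}$. A Hamming ball of radius $\beta t$ has at most $2^tM^{\beta t}$ points. So, given a dense $Q_{R+1}$, the sum of $\zeta^2$ over the ball around $U^R$ has mean at most
$$\Big(\frac{2e^4M^\beta K}{tM}\Big)^t\le(2e^4n^{-c/8})^t.$$
Collecting terms,
$$\mathbb E|\zeta(a)|\le Re^{-K}+\big(2^Rn^{-c^2/416}\big)^t+\big(2e^4n^{-c/8}\big)^{t/2}.$$
Since $e^{-K}\le n^{-t}$ and $2^R\le n^\alpha$, each term is at most $n^{-\alpha t}/3$ for large $n$. ∎

### Proof of Lemma 3

Let $(T_j,e_j)$ be the neighborhoods, and put $M=\lfloor N/t\rfloor$. Then $n^{1-c/4}\le tM\le n$. Assign $M-1$ decoys of type $(T_j,e_j)$ to each $j$, using no decoy twice. Condition on the remaining decoys and regard them as part of $X$. We now have $M$ copies of each $T_j$, where copy 1 is the one in $X$.

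The *level* of a node in a copy is its distance in $T_j$ to the nearer endpoint of $e_j$. All other nodes have level $\Delta+1$. Split each copy into rings, some of which may be empty:

- ring 0 is level $\Delta$;
- ring $r$, for $1\le r<R$, consists of the levels in $(2L(R-r),\,2L(R-r+1)]$;
- ring $R$ consists of levels $0,\dots,2L$.

We rewire the copies according to the inputs of the game. For $r\in[R]$, the edges of $T_j$ between rings $r-1$ and $r$ now join copy $i$ of ring $r-1$ to copy $\pi_{r,j}(i)$ of ring $r$. Copy $i$ of ring $R$ contains $e_j$ exactly when $z_j(i)=1$. All other edges are fixed.

Following the permutations inward reassembles $M$ copies of $T_j$, each with or without $e_j$. The copy attached to the rest of $X$ lacks $e_j$ exactly when $j$ belongs to $I=\{j:z_j(a_j)=-1\}$. The set $I$ is uniform, and the other copies are independent decoys. The law of $y$ over the seeds depends only on the isomorphism type of the graph. So the sum in the lemma equals $2^t\,\mathbb E[\mathbf 1\{y\in E\}\,z(a)]$.

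Now fix the seeds and make them public. Every edge changes the level by at most one, so each $B_L(v)$ is determined by the edges inside a fixed window of $2L+1$ consecutive levels. The players control edges at levels $\{0\}$, $\{2L,2L+1\}$, $\{4L,4L+1\}$, and so on. No window contains two of these sets. We can therefore assign each node, independently of the inputs, to a player who knows its ball.

In round $r$, each player publishes the sum of $f_r$ over its nodes, which reveals $y_r$ to everyone. In total this takes at most $(R+1)(n^{1-c}+R)\le K$ bits. Lemma 2 gives the bound. ∎

### Proof of Lemma 4

*The logarithm is small.* Let $\theta=1/(18d\,4^d)$ and $\|\sum a_Sx^S\|=\sum|a_S|\theta^{|S|}$. This norm is submultiplicative. We claim that for every graph $G$ and edge $e$,
$$\|\Gamma_G/\Gamma_{G-e}-1\|\le1/2.\tag{3}$$
We use induction on the number of edges. Sorting edge subsets by their component $Y$ that contains $e$ gives
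$$\Gamma_G=\Gamma_{G-e}+\sum_{Y\ni e}x_Y\,\Gamma_{G-V(Y)}.$$
If $Y$ has $m$ edges, then $G-V(Y)$ arises from $G-e$ by deleting at most $2dm$ edges and some isolated nodes. By induction, each edge deletion multiplies $\Gamma$ by a series of norm at most 2. Hence $\|\Gamma_{G-V(Y)}/\Gamma_{G-e}\|\le4^{dm}$.

In a graph of maximum degree at most $k$, at most $(3k)^m$ connected $m$-node sets contain a given node (see Borgs et al., 2013). Applied to the line graph, this leaves at most $(6d)^m$ choices of $Y$. So the norm in (3) is at most $\sum_{m\ge1}(6d\,4^d\theta)^m=1/2$, proving the claim.

Each ratio in (3) has a logarithm of norm at most $\ln2$. Removing the edges one at a time shows that $u=\log\Gamma_{G_1}-\log\Gamma_{H_1}$ has $\|u\|\le dn$.

*Short terms cancel.* Let $\ell(S)$ be the sum of the diameters of the components of $S$. We claim that $\mathrm{sub}(S,G_1)=\mathrm{sub}(S,H_1)$ whenever $\ell(S)\le\rho$.

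Let $S$ have components $Y_1,\dots,Y_k$. Sort tuples of copies of the $Y_i$ by their union. This expresses $\prod_i\mathrm{sub}(Y_i,G)$ as a positive multiple of $\mathrm{sub}(S,G)$ plus a combination of counts $\mathrm{sub}(S',G)$, with coefficients independent of $G$. Each $S'$ comes from overlapping copies, so it has fewer components and $\ell(S')\le\ell(S)$. The claim follows by induction on $k$.

The function $\ell$ is additive and nonnegative. So $u=\log\big(1+(\Gamma_{G_1}-\Gamma_{H_1})/\Gamma_{H_1}\big)$ contains only monomials with $\ell(S)>\rho$.

*Changing the norm.* A greedy choice gives $t(S)\ge|S|/D$ for a constant $D=D(d,\Delta)$. Taking every $(2\Delta+2)$-th edge of a longest geodesic in each component gives $t(S)\ge\ell(S)/(8LR)$. If $\ell(S)>\rho$, averaging the two bounds yields $t(S)\ge|S|/(2D)+3/\alpha$. Hence $\nu(S)\le\theta^{|S|}n^{-3}$ for large $n$.

Since $t(S)$ is additive over components, the norm with weights $\nu(S)$ is also submultiplicative. In that norm $u$ is at most $d/n^2$, so $e^u-1$ is at most $2d/n^2$. ∎

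### Proof of Proposition 1

Let $Z$ consist of $N$ isolated nodes of each feature, together with one independent batch for each of the finitely many neighborhood types. It has $\Theta(n^{1-c/4})$ nodes. Apply Lemma 1 with $k=|V(Z)|$, and set $G'=G_1\sqcup Z$ and $H'=H_1\sqcup Z$. The distance bounds hold.

Fix a network, $\omega$ and $E$. It suffices to show that $|\mathbb E\Phi(G')-\mathbb E\Phi(H')|\le1/n$.

*Difference operators.* Put $K_0=2n^{1-c}$. For large $n$ we have $K_0\le K/\ln n$, and a graph $S$ with $0<t(S)\le K_0$ has at most $2DK_0\le N/2$ nodes. Place its nodes on designated isolated nodes of $Z$ with the matching features. For any function $\Psi$ on graphs, define
$$\partial_S\Psi=\sum_{J\subseteq E(S)}(-1)^{|S|-|J|}\,\mathbb E\Psi(H'+J),$$
$$\mathcal E(\Psi)=\mathbb E\Psi(G')-\mathbb E\Psi(H')-\sum_{0<t(S)\le K_0}b_S\,\partial_S\Psi,$$
with $b_S$ from Lemma 4.

Choose $t(S)$ pairwise far edges of $S$. They remain far when other edges are deleted. Applying Lemma 3 to each of the $2^{|S|-t(S)}$ settings of the other edges gives
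$$|\partial_S\Phi|\le2^{|S|}n^{-\alpha t(S)}\le\nu(S).\tag{4}$$
It remains to bound $\mathcal E(\Phi)$.

*Fourier inversion.* Let $A=\prod_rA_r$. For $\tau\in A$, put
$$F_\tau(X)=\Big(\sum_vf_r\big(B_L(v),\tau_1,\dots,\tau_{r-1},\omega\big)\Big)_{r\in[R]}.$$
By induction on $r$, we have $y=\tau$ if and only if $F_\tau(X)=\tau$. For a character $\chi$ of $A$, let $g(X)=\chi(F_\tau(X))$, and let $\varphi_{\tau,\chi}(X)$ be its mean over the seeds. Then
$$\Phi=\frac1{|A|}\sum_{\tau\in E}\sum_\chi\overline{\chi(\tau)}\,\varphi_{\tau,\chi}.\tag{5}$$
The absolute values of the coefficients sum to at most $2^{n^{1-c}}$. Each $\varphi=\varphi_{\tau,\chi}$ satisfies $|\varphi|\le1$ and $\varphi(X\sqcup X')=\varphi(X)\varphi(X')$, because the seeds are independent. We show that $|\mathcal E(\varphi)|\le2^{-K_0}$.

Put $\sigma=n^{-c/2}$, and let $\bullet_x$ be an isolated node with feature $x$. Call $\varphi$ *tame* if
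$$|\varphi(\bullet_x)|\ge1-\sigma\quad\text{and}\quad\tfrac12|\varphi(T)+\varphi(T-e)|\ge1-\sigma$$
for all features $x$ and all neighborhood types $(T,e)$.

*Functions that are not tame.* Every graph in $\mathcal E$ contains all the batches and at least $N/2$ isolated nodes of each feature. By multiplicativity, each expectation has modulus at most $e^{-\sigma N/2}\le\exp(-n^{1-3c/4})$. Lemma 4 gives $\sum_{0<t(S)\le K_0}|b_S|2^{|S|}\le n^{\alpha K_0}$. Therefore, for large $n$,
$$|\mathcal E(\varphi)|\le(2+n^{\alpha K_0})\exp(-n^{1-3c/4})\le2^{-K_0}.$$

*Tame functions.* Use the same seeds on $T$ and $T-e$. Since $|g|=1$, the parallelogram law gives
$$\mathbb E|g(T)-g(T-e)|^2=4-\mathbb E|g(T)+g(T-e)|^2\le4-4(1-\sigma)^2\le8\sigma.$$
Deleting an edge $e$ from $X$ changes only the balls centered within distance $L$ of $e$. These balls lie in its neighborhood $T$, so $g(X-e)/g(X)=g(T-e)/g(T)$. For pairwise far edges $e_1,\dots,e_t$, it follows that
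$$\sum_{I\subseteq[t]}(-1)^{|I|}g(X-e_I)=g(X)\prod_{j=1}^t\Big(1-\frac{g(T_j-e_j)}{g(T_j)}\Big).$$
The $t$ factors in the product use disjoint sets of seeds. Hence
$$\Big|\sum_{I\subseteq[t]}(-1)^{|I|}\varphi(X-e_I)\Big|\le(8\sigma)^{t/2}.\tag{6}$$

Normalize by $\tilde\varphi(X)=\varphi(X)/\prod_v\varphi(\bullet_{x_v})$, where $x_v$ is the feature of $v$. This function is multiplicative and ignores isolated nodes. Define
$$w(S)=\sum_{J\subseteq E(S)}(-1)^{|S|-|J|}\,\tilde\varphi\big((V(S),J)\big).$$
Then $w$ is multiplicative over components. By Möbius inversion, $\tilde\varphi(X)$ is the value of $\Gamma_X$ at $x_Y=w(Y)$.

The normalizing denominator for $S$ has modulus at least $2^{-2|S|}$. Applying (6) to $t(S)$ far edges, for each setting of the other edges, gives
$$|w(S)|\le8^{|S|}(8\sigma)^{t(S)/2}\le2^{-t(S)}\nu(S).$$
So the series in Lemma 4 converges absolutely at $x_Y=w(Y)$. The graphs $G_1$ and $H_1$ have the same number of nodes of each feature, so their normalizations agree. We obtain
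$$\mathbb E\varphi(G')=\mathbb E\varphi(H')\Big(1+\sum_{S\ne\emptyset}b_Sw(S)\Big).$$
Multiplicativity also gives $\partial_S\varphi=\mathbb E\varphi(H')\,w(S)$. Therefore
$$|\mathcal E(\varphi)|\le\sum_{t(S)>K_0}|b_S|\,|w(S)|\le2^{-K_0}.$$

*Conclusion.* By (5) and linearity, $|\mathcal E(\Phi)|\le2^{-n^{1-c}}$. Combining this with (4) and Lemma 4,
$$|\mathbb E\Phi(G')-\mathbb E\Phi(H')|\le\frac{2d}{n^2}+2^{-n^{1-c}}\le\frac1n.\qquad∎$$

### Proof of Proposition 2

Fix $G,H$, and let $\lambda$ be the distance bound of Proposition 1. With probability at least $3/5$, the output on $G'$ is within $\epsilon+\lambda$ of $P(G)$, and likewise for $H'$ and $P(H)$. The two output laws are within $1/n<1/5$, so these two intervals meet. Thus
$$|P(G)-P(H)|\le2\epsilon+2\Lambda n^{-c/4}+2\Lambda\|\mathbf s_\rho(G)-\mathbf s_\rho(H)\|_1.$$
Define
$$h(\mathbf s)=\epsilon+\Lambda n^{-c/4}+\min_H\big\{P(H)+2\Lambda\|\mathbf s-\mathbf s_\rho(H)\|_1\big\}.$$
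This function is $2\Lambda$-Lipschitz. At $\mathbf s=\mathbf s_\rho(G)$, the minimum lies between $P(G)-2\epsilon-2\Lambda n^{-c/4}$ and $P(G)$. This proves the first claim.

Now take $b+1$ independent port orderings. A node of degree at least 2 labels itself with the signs of the $b$ permutations that relate its first ordering to the others. These are independent uniform bits. In one layer, a leaf labels itself with its neighbor's label and the port at that neighbor in the first ordering. Components with at most two nodes are recognized directly.

The labels in $B_{\rho+1}(v)$ are distinct except with probability $O(2^{-b})$. When they are distinct, $v$ recovers $B_\rho(v)$ after $\rho+1$ further layers, by identifying equal labels in its computation tree. It then outputs its share of the subgraph counts, clipped to the possible range.

The mean readout has expected $\ell_1$ error $O(2^{-b})$ as an estimate of $\mathbf s_\rho(G)$. For a large constant $b$, Markov's inequality makes this error at most $\delta/(4\Lambda)$ with probability at least $3/5$. Applying $h$ finishes the proof. ∎

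### Proof of Proposition 3

Each node draws an identifier in $[n^3]$. Run a large constant number of trials in separate readout coordinates. In each trial, every node volunteers with probability $1/n$, and the first readout counts the volunteers. With probability at least $1/e$ there is exactly one, which is then a uniform root. Trials without a unique volunteer are discarded.

After $\ell$ layers, a node knows the features and adjacency lists of all nodes within distance $\ell-1$. In the first readout, volunteers publish this information. In readout $\ell>1$, each node already named in the trial publishes it, in a block of coordinates determined by its rank among the named identifiers. Only constantly many nodes are named, so $O(\log n)$ bits suffice.

After readout $\ell$, all nodes within distance $1+\dots+\ell$ of the root are named, and all closer nodes have known features and adjacency lists. The readouts therefore reveal the radius-$k$ balls of independent uniform roots. Averaging their shares of the subgraph counts estimates $\mathbf s_k(G)$, by Hoeffding's inequality. ∎

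### Proof of Proposition 4

Put $t=\lceil6/\alpha\rceil$, $q=2\Delta+2$ and $h=(t+1)q$. Choose $\epsilon_0$ so that $R\le\alpha\log_2n$ and $d^h\le n^{\alpha/4}$. For large $n$, the girth of $B$ exceeds $2h+1$. Write $\Psi(X)=\mathbb E\Phi(X\sqcup Z)$, with $Z$ specified below.

First let $s$ and $s'$ differ on a single edge $uv$. Up to depth $h$, the side of $v$ is a complete $(d-1)$-ary tree rooted at $v$. For $j\in[t]$, let $C_j$ be the set of its edges between depths $jq-1$ and $jq$. Then $C_j\cup\{uv\}$ is the edge boundary of the set of tree nodes of depth less than $jq$.

Flipping $s$ on the boundary of a node set gives an isomorphic cover, obtained by exchanging the two lifts of each node in the set. So flipping an even number of the $C_j$ gives $B_s$, and flipping an odd number gives $B_{s'}$. Hence
$$2^{t-1}\big(\Psi(B_s)-\Psi(B_{s'})\big)=\sum_{I\subseteq[t]}(-1)^{|I|}\,\Psi\big(B_{s+\sum_{j\in I}\mathbf 1_{C_j}}\big).\tag{7}$$

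In $B_s$, the tree lifts to two disjoint copies of itself. We identify them with one fixed pair of trees, whatever $B$, $s$ and $uv$ are. Flipping $C_j$ replaces its edges inside the two copies by edges across them. Perform this change one edge at a time, in a fixed order with deletions first. It takes at most $4d^h$ steps, and degrees never exceed $d$.

Telescoping in every $j$ turns the right side of (7) into a signed sum of at most $(4d^h)^t$ expressions
$$\sum_{I\subseteq[t]}(-1)^{|I|}\,\Psi(X-e_I),$$
where $e_j$ lies over $C_j$. The neighborhood of $e_j$ lies within depths $jq-1-\Delta$ to $jq+\Delta$. These ranges are pairwise disjoint and lie strictly between $0$ and $h$. So the $e_j$ are pairwise far, and the neighborhood type of $e_j$ depends only on $j$ and the step number.

There are at most $4td^h$ such types, each with at most $2d^h$ nodes. Let $Z$ contain one batch for each. It has at most $8td^{2h}N\le n^{1-c/5}$ nodes. Any extra isolated nodes can be absorbed into $X$. Lemma 3 now gives
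$$|\Psi(B_s)-\Psi(B_{s'})|\le2\,(4d^hn^{-\alpha})^t\le2n^{-3}.$$
Any two double covers are joined by at most $dn/4$ single flips. Summing over these flips proves the claim. ∎
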